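# Independent User Mistakes Cost a Constant Factor: Instance-Optimal Interactive Mining with a Fixed Number of Unordered Attributes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Interactive mining finds a user's favorite tuple by showing pairs of tuples from the dataset and asking which one is better. Some datasets need few questions and others need many, so an algorithm should be compared with the best strategy for the dataset at hand. It should also survive wrong answers. Standard tools lose a logarithmic factor on each count, one for choosing questions greedily and one for repeating them.

We remove both factors when the number $d$ of unordered attributes is fixed. Let OPT be the fewest questions with which a randomized strategy succeeds on the given dataset, with probability $2/3$, for every user who *never* errs. Suppose instead that answers are wrong independently, with unknown probabilities that may depend on the question and are at most a known constant below $1/2$. For $n$ tuples, we construct in $n^{O(d)}$ time a strategy that asks $O(d^6\log^2(2d)\cdot\mathrm{OPT})$ questions and returns the favorite tuple of every such user with probability $0.99$. The proof gives a general result on noisy search: in fixed dimension, every depth-$\tau$ decision tree with halfspace tests can be evaluated with bounded error from $O(\tau)$ noisy answers, where repetition uses $\Theta(\tau\log\tau)$.

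## 1 INTRODUCTION

Suppose Alice is choosing a flat. Rent is an *ordered* attribute, since everybody wants it low. Floor level is an *unordered* attribute, since the ideal level varies from person to person. Wang and Wong [22] model Alice by an unknown expected point and define her favorite tuple as the one nearest to it. Their problem, *Interactive Mining with Ordered and Unordered Attributes (IOU)*, is to find that tuple in a given dataset with as few pairwise questions as possible.

They solve IOU with $O(\log n)$ questions when there is one attribute of each kind. For more attributes, they give bounds of $O(n)$ and $O(c\log n)$, where $c$ counts the restarts of a subroutine. No logarithmic bound holds for all datasets, since two unordered attributes can already force $\Omega(n)$ questions (Example 3.1). The right target is therefore the optimum for the given dataset. They also leave user mistakes as future work. We ask whether one can come close to that optimum *even when the user makes mistakes*.

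The usual defense against mistakes is repetition. It turns a strategy with $\tau$ questions into one with $\Theta(\tau\log\tau)$ questions, and this loss is unavoidable for general decision trees [9]. Binary search escapes it because two questions suffice to test whether the current interval is right. In IOU, the current region is a polyhedron that may have $\tau$ facets, and any one of them may come from an old mistake. Testing the region can cost as much as the entire search so far.

We show that bounded dimension is nevertheless enough. Doubts about old answers can arise at many time scales, but on average only $O(d\log(2d))$ suitably chosen scales hold doubts at once. Otherwise, questions taken from different scales would have more answer patterns than halfspaces in $\mathbb R^d$ allow. Our algorithm works only on the scales that hold doubts.

**Contributions.** Throughout, errors are independent and their probabilities are bounded away from $1/2$.

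- We give an algorithm *TQ* (tiered questioning) for a known prior and a known error rate. After $O(d^6\log^2(2d)\,\tau)$ noisy answers, it predicts the error-free outcome of any given depth-$\tau$ decision tree with small constant error. Its questions depend on neither the tree nor $\tau$ (Theorem 4.5). Any algorithm with this property needs $\Omega(d\tau)$ questions on some dataset (Theorem 3.2).
- We remove the prior and the need to know the error rates. For fixed $d$ and constant failure probability, this gives a polynomial-time algorithm within a constant factor of the error-free optimum on every dataset (Theorem 5.2). The same holds for finding the top $k$ tuples or the full ranking.
- We conclude that noise costs only a constant factor for decision trees over any question family of bounded VC dimension (Corollary 5.3).

Section 2 reviews related work and Section 3 defines the problem. Section 4 treats the special case of a known prior and error rate. Section 5 treats the general case, and Section 6 concludes.

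## 2 RELATED WORK

### 2.1 Error-free Interaction

Xie, Wong and Lall [23] introduced interactive regret minimization with real tuples. Worst-case bounds logarithmic in $n$ are known for approximate answers [24] and for data of bounded precision [5], based on the inference technique of [16]. Jamieson and Nowak [14] study ranking by distance to an unknown point. These bounds are not relative to the optimum for the given dataset.

Competing with that optimum is an optimal decision tree problem. With $M$ possible user types, $O(\log M)$-approximations are known for geometric tests [1], active learning [6] and function evaluation [4]; see [21] for a recent treatment. For uniform priors, the worst-case ratio of the greedy algorithm is $\Theta(\log M/\log\log M)$ [17, 18]. In IOU, $\log M=O(d\log n)$, so these guarantees deteriorate with $n$ even for a perfect user.

### 2.2 Interaction with Errors

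Feige, Raghavan, Peleg and Upfal [9] showed that noise costs a constant factor for searching, sorting and maximum finding, and a logarithmic factor for parity and majority. Logarithmic search under noise is also known for graph queries [7], for well-connected hypothesis classes [20], and for geometric search structures whose current state can be tested cheaply [8]. Chen and Wong [3] study error-prone users with linear utilities. For an arbitrary strategy, the general method is repetition [15]. Combined with the greedy algorithm, it gives a ratio of $O(\log M\log\log M)$ to the error-free optimum under a uniform prior [18].

Our guarantee differs in three ways. (1) Its ratio is independent of $n$ and OPT. (2) It assumes nothing about the dataset except its dimension. (3) It needs only an upper bound on the error rates. We know of no published constant-factor noise bound for arbitrary decision trees with halfspace tests.

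We borrow several tools: the random-walk test of [9], shattering as a measure of progress [11], the likelihood-ratio argument behind minimum description length estimation [2], multiplicative weights [10], and Bernoulli factories [13, 19].

## 3 PROBLEM DEFINITION

### 3.1 Terminologies

We use the model of [22]. A dataset $D$ has $n\ge2$ tuples, $d\ge1$ unordered attributes, and any number of ordered attributes. A user has an *expected point* $e$ and ranks tuples by increasing distance $f(p)=\|p-e\|$, with ties broken by index. The ordered coordinates of $e$ are known. Its unordered coordinates are unknown and lie in the bounding box of $D$.

A user's *type* is her ranking of $D$. Let $X$ be the set of possible types and $M=|X|$. A *question* $q$ is a pair of tuples of $D$, and $q(x)\in\{0,1\}$ is its correct answer for type $x$. A *goal* is a nonconstant, polynomial-time function $g$ of the type, such as the favorite tuple. For a decision tree $\mathcal T$ built from questions, $\mathcal T(x)$ is the leaf reached by the correct answers.

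### 3.2 Interactive Framework

A strategy repeatedly selects a question, records the answer, and decides whether to stop. It may be randomized and may repeat questions. Every repetition counts as a question.

Fix a known constant $\rho<1/2$. A user is *$\rho$-noisy* if each question $q$ has an unknown error rate $\rho_q\le\rho$, and each asking of $q$ is answered wrongly with probability $\rho_q$, independently of everything else. The rates may differ from user to user.

Let $\mathrm{OPT}=\mathrm{OPT}(D,g)$ be the least $\tau$ for which some randomized strategy asks at most $\tau$ questions and returns $g(x)$ with probability at least $2/3$ for every error-free user. An error-free user is $\rho$-noisy, so OPT is also a lower bound in the noisy setting.

**Problem 1.** *Given $D$ and $g$, find $g(x)$ for every $\rho$-noisy user, with small failure probability, using a number of questions as close to OPT as possible.*

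### 3.3 Lower Bounds

The following example, in the spirit of the hard instances of [14, 16], shows that OPT need not be logarithmic.

*Example 3.1.* Take two unordered attributes and the tuples $(t,t^2)$ for $t=10^{-1},\dots,10^{-m}$, together with $(-2,-2)$ and $(2,2)$. For $s=10^{-j}$, let $e_j=(-s^3/2,(1+3s^2)/2)$. Then
$$\|(t,t^2)-e_j\|^2-\|e_j\|^2=t^4-3s^2t^2+s^3t.$$
This is negative at $t=s$, and positive and increasing on $(0,s/10]\cup[10s,\infty)$. Hence user $e_j$ favors the $j$-th tuple and ranks the other tuples according to one order shared by all $j$. A deterministic strategy given answers from that order displays at most $2\tau$ tuples in $\tau$ questions. It is therefore right for at most $2\tau+1$ of the $m$ users. Averaging over the coins gives $\mathrm{OPT}=\Omega(n)$.

Algorithm *TQ* serves all decision trees at once. This requires a factor that grows with $d$.

**Theorem 3.2.** *For all $d,\tau\ge1$, there are a dataset and a prior with the following property. Any strategy whose transcript predicts each depth-$\tau$ tree's leaf with error at most $1/20$ needs $d\tau/2$ questions, even with error-free answers.*

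*Proof.* Let $D=\{1,\dots,2^\tau\}^d$ and let $e$ be uniform on $D$. Comparing adjacent grid points finds any one coordinate of $e$ in $\tau$ questions. By Fano's inequality, the transcript carries at least $\tau/2$ bits about each coordinate. The coordinates are independent, and each answer carries at most one bit. □

### 3.4 Problem Characteristics

We use geometry only through the next lemma.

**Lemma 3.3.** *There is an absolute integer constant $c_0\ge1$ such that:*

*(a) Any $m$ questions have at most $\sum_{i\le d}\binom mi\le(m+1)^d$ patterns of correct answers over $X$.*

*(b) For any distribution on $X$ and $0<\theta\le1/2$, a set of questions whose correct answers pairwise disagree with probability greater than $\theta$ has size at most $\theta^{-c_0d}$.*

*Proof.* The difference $f(p)^2-f(p')^2$ is affine in the unordered coordinates of $e$. Thus each question tests membership in a halfspace of $\mathbb R^d$, possibly a trivial one. Choose one expected point for each type, and shift the hyperplanes slightly so that they avoid these points without changing any answer. Part (a) is the usual bound on the number of cells in an arrangement. Halfspaces have VC dimension $d+1$, and Haussler [12] bounds a $\theta$-separated family of VC dimension $v$ by $(O(1)/\theta)^v$. This gives (b). □

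We call a maximal set as in (b) a *$\theta$-cover*. It can be built greedily, and every question disagrees with some member of it with probability at most $\theta$. By (a), $M=n^{O(d)}$. The types can be listed in $n^{O(d)}$ time by adding one question at a time and testing feasibility with linear programming. Running times exclude reading $D$ and count arithmetic operations.

## 4 SPECIAL CASE: KNOWN PRIOR AND ERROR RATE

In this section, $x$ is drawn from a known prior and each answer is wrong independently with probability exactly $1/4$. We discard types of prior probability zero, so every remaining type always has positive posterior probability.

The *uncertainty* $\mathrm{unc}(q)$ is the posterior probability of the less likely value of $q(x)$. The posterior probability of a fixed event is a martingale. Hence $\mathrm{unc}(q)$ is a bounded supermartingale: its conditional expectation at any later stopping time is at most its current value.

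### 4.1 Checking a Question

Let $b$ be the less likely value of $q(x)$, with probability $p\in(0,1/4]$, and let $0<\eta\le1/2$. Procedure $\mathrm{Check}(q,\eta)$ asks $q$ repeatedly. It stops when the answers $1-b$ outnumber the answers $b$, or when the posterior probability of $q(x)=b$ reaches $1-\eta$. The second ending is a *surprise*. A surprise is *false* if $q(x)\ne b$.

**Lemma 4.1.** *Given the history before the check:*

*(a) For each type $x$ with $q(x)=b$, a surprise has probability at least $2/3$.*

*(b) A surprise has probability at most $2p$, and a false surprise has probability at most $\eta$.*

*(c) The expected number of questions is at most $2+2p\lceil\log_3(1/(p\eta))\rceil$.*

*Proof.* Consider the lead of the answers $b$. Each unit of lead multiplies the odds of $b$ by $3$, so a lead of $R=\lceil\log_3(1/(p\eta))\rceil$ suffices for a surprise. If $q(x)=b$, the lead rises with probability $3/4$ per answer. It avoids $-1$ forever with probability $2/3$, and its expected time to reach $R$ is $2R$. If $q(x)\ne b$, its expected time to reach $-1$ is $2$. This proves (a) and (c). At a surprise, $b$ has posterior probability at least $1-\eta\ge1/2$, which gives (b). □

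### 4.2 Information Maintenance

Algorithm *TQ* runs in *rounds*, each containing several questions. It has *tiers* $j=0,1,2,\dots$, one for each time scale.

**Parameters.** Fix a constant error target $\gamma\in(0,1)$. Put
$$c_1=2c_0+2,\qquad \ell=8(2c_1d^2+28),\qquad \kappa=2+\lceil\log_2(3c_1d+6)\rceil,$$
$$\Delta=(2d+1)(\kappa+1),\qquad S=\lceil16\ell^2\Delta/\gamma\rceil,\qquad B=\max\{2^{32},\lceil128d/\gamma\rceil\}.$$
For the tiers, put
$$\Lambda_j=B^{2^j},\quad L_0=1,\quad L_{j+1}=\Lambda_j,\quad K_j=\Lambda_j^{1/4},\quad \theta_j=\Lambda_j^{-2},\quad \eta_j=\Lambda_j^{-8}/S.$$
We omit the index $j$ when discussing a single tier.

**Periods and pools.** A tier divides the rounds into consecutive *periods* of $L$ rounds, numbered from $1$. Periods of different tiers are nested. Let $\mathcal N_r$ be a $\theta$-cover for the posterior at the start of period $r$. The *pool* of period $r$ is
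$$W_r=\bigcup_{r-2\Lambda<a\le r}\mathcal N_a,$$
where $\mathcal N_a=\emptyset$ for $a\le0$. It is determined at the start of the period. By Lemma 3.3(b), its size is at most $F=\Lambda^{c_1d}$.

Period $r$ is *busy* if, at its end, some question of $W_r$ has uncertainty at least $\theta$. The tier works during period $r+1$ only if period $r$ was busy.

**Threads.** Each tier keeps cutoffs $r_0\ge r_1\ge\dots\ge r_\ell$, initially $0$. Cutoff $r_0$ is the last completed period. For $0\le i<\ell$, the *list of thread $i$* is
$$\bigcup_{r_0-2\Lambda<a\le r_i}\mathcal N_a\ \subseteq\ W_{r_0}\cap W_{r_i}.$$
When thread $i$ meets a surprise, it passes its cutoff on by setting $r_{i+1}\leftarrow r_i$. The cutoffs remain ordered and never decrease. Deeper threads thus stay with older questions, however uncertain the newer ones are.

### 4.3 Question Selection

The pseudocode is shown in Algorithm 1.

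**Algorithm 1:** Algorithm *TQ*

```
Input: a prior on X and an error target γ
 1  for round t = 1, 2, ... do
 2    record the posterior for all periods that start in round t
 3    for each tier whose last completed period was busy do
 4      repeat S times                                      // a step
 5        while some q in W_{r_0} has unc(q) > 1/K do ask q once
 6        draw i uniformly from {0, ..., ℓ-1}
 7        if the list of thread i has a question with unc > 0 then
 8          run Check(q, η) on the most uncertain q in that list
 9          if it ends in a surprise then r_{i+1} ← r_i
10    for each tier whose period r ends in round t, lowest tier first, do
11      end period r and decide whether it is busy
12      ask one uniformly random question of W_r            // a probe
13      r_0 ← r
```

The algorithm can be stopped after any question. A cover is first needed when its period ends, so it can be computed then from the recorded posterior. Every round contains a probe. Hence the first $\beta$ questions take time polynomial in $M$, $n$, $d$ and $\beta$.

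### 4.4 Few Tiers Are Busy

Fix a number $T$ of rounds. Let $V$ be the total length, in rounds, of the busy periods of all tiers that are completed by round $T$.

**Lemma 4.2.** $\mathbb E V\le\Delta T$.

The idea is to take an uncertain question from each busy tier and prescribe its answer at random. Prescriptions made by high tiers change rarely, so they can have little influence on what a much lower tier observes. The prescribed answers are therefore usually compatible. By Lemma 3.3(a), this is possible only if there are few of them.

*Proof.* In each completed busy period, choose by a fixed rule a *witness*: a pool question with uncertainty at least $\theta$ at the end of the period. Split the tiers into $\kappa$ classes according to $j\bmod\kappa$. Fix a bit $\sigma_j$ for every tier.

*Step 1: labels.* We give each period $I$ a label $G_I\subseteq X$, working downward within each class. Periods not completed by round $T$, and periods that are not busy, get the label $X$. Let $E_I$ be the intersection of the labels of the higher periods of the same class that contain $I$.

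Suppose that $I$ is a completed busy period of tier $j$ with witness $q$. Let $G=\{x:q(x)=\sigma_j\}$, and let $\mu$ be the posterior at the end of $I$. If $\mu(G\mid E_I)\ge\theta_j/2$, put $G_I=G$. Otherwise, put $G_I=X$ and call $I$ *rejected*. By induction, $G_I\cap E_I$ is always nonempty.

We claim that for every tier $i$,
$$L_i\cdot\mathbb E[\text{number of rejected periods of tier }i]\le T/\Lambda_i.\tag{1}$$

*Step 2: higher labels have little influence.* Divide the first $T$ rounds into *moves*. A move is a random choice of the algorithm or a single asking, except that a probe's random choice and answer form one move. A period consists of the moves from line 2 of its first round to its ending in line 11. Because of the order in line 10, the probe that follows a period lies inside every higher period containing it.

Consider the tiers $j=i+\kappa,i+2\kappa,\dots$. A *code* assigns an integer in $\{0,\dots,F_j\}$ to each of their completed periods. The integer selects a question $q$ from that period's pool and yields the label $\{x:q(x)=\sigma_j\}$. Zero or an out-of-range integer yields $X$, as does an uncompleted period. For a fixed code, the intersection $E_k$ of the labels of these tiers' periods containing move $k$ is known before the move.

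Let $\mu_k$ be the posterior before move $k$. Let $P_k$ be the distribution of the move's outcome, and $P'_k$ its distribution conditioned further on $x\in E_k$. Define the squared Hellinger distance
$$h_k=1-\sum_o\sqrt{P_k(o)P'_k(o)}.$$
By Bayes' rule, the observed outcome $o$ satisfies $P'_k(o)/P_k(o)=\mu_{k+1}(E_k)/\mu_k(E_k)$. Each factor of
$$Y=\prod_k \exp(h_k)\sqrt{\mu_{k+1}(E_k)/\mu_k(E_k)}$$
therefore has conditional expectation $\exp(h_k)(1-h_k)\le1$. We define the factor to be zero if $E_k$ is empty. Thus $\mathbb EY\le1$ for every fixed code.

The labels of Step 1 correspond to a code chosen in hindsight. Its value $Y^*$ is at most the sum of $Y$ over all codes. By Jensen's inequality,
$$\mathbb E\ln Y^*\le\sum_j(T/L_j)\ln(F_j+1).$$
For this code, $\ln\mu(E_k)=\sum_{I\ni k}\ln\mu(G_I\mid E_I)$ for every posterior $\mu$. Telescoping within each period gives
$$\sum_k\ln\frac{\mu_k(E_k)}{\mu_{k+1}(E_k)}=\sum_I\ln\frac{\mu_{\mathrm{start}(I)}(G_I\mid E_I)}{\mu_{\mathrm{end}(I)}(G_I\mid E_I)}\le\sum_j\frac T{L_j}\ln\frac2{\theta_j}.$$
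All these tiers have $j\ge1$, so $\Lambda_j=L_j^2$. Combining the last two displays, the hindsight code satisfies
$$\mathbb E\sum_kh_k\le\sum_j\frac T{L_j}\,4c_1d\ln L_j\le8c_1d\,T\,L_{i+\kappa}^{-1/2}.\tag{2}$$

*Step 3: a rejection shows influence.* At the end of a rejected period $I$ of tier $i$, we have $\mu(G)\ge\theta_i$ but $\mu(G\mid E_I)<\theta_i/2$. The next move $k$ is its probe, and $E_k=E_I$. Consider the event that the probe selects the witness and receives the answer $\sigma_i$. Its probabilities under $P_k$ and $P'_k$ differ by at least $\theta_i/(4F_i)$.

Total variation distance is at most $\sqrt{2h_k}$, so $h_k\ge\theta_i^2/(32F_i^2)$. By (2), the left side of (1) is at most
$$256c_1d\;\Lambda_i^{2c_1d+5}\;\Lambda_i^{-2^{\kappa-2}}\,T\le T/\Lambda_i.$$
Here we used $L_i\le\Lambda_i$, $256c_1d\le\Lambda_i^{c_1d}$ and $2^{\kappa-2}\ge3c_1d+6$. This proves (1).

*Step 4: many busy tiers force rejections.* Now draw the bits $\sigma_j$ uniformly and independently of the run. The witnesses do not depend on them. Fix a run, a round and a class, and suppose that $b$ completed busy periods of the class contain the round.

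Take any $2d+1$ of these periods. Their witnesses have at most $2^{2d}$ answer patterns by Lemma 3.3(a). With probability at least $1/2$, no type has the pattern prescribed by $\sigma$. One of the periods must then be rejected, because their labels have a common point. Using disjoint groups of size $2d+1$, we obtain
$$b\le(2d+1)\bigl(1+2\,\mathbb E_\sigma[\text{number rejected among the }b\text{ periods}]\bigr).$$
Sum over rounds and classes and apply (1). Since $2\sum_i1/\Lambda_i\le1$, we get $\mathbb EV\le(2d+1)(\kappa+1)T$. □

### 4.5 A Busy Tier Resolves Its Questions

Fix a tier. We first show that a cutoff rarely passes through all the threads, because one pool has too few answer patterns to supply $\ell$ surprises.

**Lemma 4.3.** *For each $r\ge1$, the probability that $r_\ell$ ever equals $r$ is at most $4\Lambda^{-6}$.*

*Proof.* An *$r$-check* is a check made by a thread whose cutoff is $r$. It concerns a question of $W_r$, whose uncertainty is at most $1/K$ by line 5. Such checks occur only while $r\le r_0<r+2\Lambda$, so there are at most $2\Lambda^2S$ of them. For $r_\ell$ to equal $r$, at least $\ell$ of them must end in surprises. By Lemma 4.1(b), the probability that any ends in a false surprise is at most $2\Lambda^{-6}$.

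Condition on the history up to the start of period $r$. The pool $W_r$ has at most $(F+1)^d\le\Lambda^{2c_1d^2}$ answer patterns. For a pattern $A$, an *$A$-check* is an $r$-check in which $A$ gives the question its less likely value. Let $A^*$ be the pattern of the true type. Every surprise of an $r$-check that is not false occurs in an $A^*$-check.

Put $m=3\ell+\lceil30\ln\Lambda\rceil$. If there are $\ell$ such surprises, one of two events occurs.

1. There are at least $m$ $A^*$-checks, and the first $m$ contain fewer than $\ell\le m/3$ surprises. Condition on $x$. By Lemma 4.1(a) and Hoeffding's inequality, this has probability at most $\exp(-2m/9)\le\Lambda^{-6}$.
2. For some pattern $A$, at least $\ell$ surprises occur among the first $m$ $A$-checks, or among all of them if there are fewer. Whether a check is an $A$-check is known before it starts. By Lemma 4.1(b) and a union bound, this has probability at most
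$$\Lambda^{2c_1d^2}\,2^m(2/K)^\ell\le\Lambda^{2c_1d^2+22}(16/K)^\ell\le\Lambda^{2c_1d^2+22-\ell/8}=\Lambda^{-6}.$$

The last line uses $\Lambda\ge2^{32}$. Adding the three probabilities proves the lemma. □

Let $u_t(q)$ be the uncertainty of $q$ at the end of round $t$. The next lemma applies to any question, whether or not the algorithm ever asks it.

**Lemma 4.4.** *Let $q$ be a question determined by the history up to the start of period $a$. Let $J$ be the $2\Lambda$ rounds following that period. Then*
$$\mathbb E\sum_{t\in J}u_t(q)\le\frac{2\ell^2}S\Pr[a\text{ is busy}]+\frac8\Lambda.$$

*Proof.* Choose $q'\in\mathcal N_a$ that disagrees with $q$ with posterior probability at most $\theta$ at the start of period $a$. That probability is a martingale, so replacing $q$ by $q'$ changes the expected sum by at most $2\Lambda\theta=2/\Lambda$.

If $a$ is not busy, then $\mathrm{unc}(q')<\theta$ at its end. This case contributes at most $2/\Lambda$. Assume from now on that $a$ is busy.

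At the start of every round of $J$, the question $q'$ belongs to $W_{r_0}$. If the tier does not work in that round, then $\mathrm{unc}(q')<\theta$ at the end of the preceding period. Such rounds contribute at most $2/\Lambda$ in total.

In a working round, the supermartingale property bounds the expectation of $u_t(q')$ by the expected average of $\mathrm{unc}(q')$ over the tier's $S$ steps, measured just after line 5. Define the *level* of $q'$ as $\max\{i:r_i\ge a\}$. It never decreases.

At a step where the level is $i<\ell$, the list of thread $i$ contains $q'$. That thread is drawn with probability $1/\ell$ and checks a question at least as uncertain as $q'$. A surprise then raises the level. By Lemma 4.1(a), the level rises with probability at least $2\,\mathrm{unc}(q')/(3\ell)$. It can rise at most $\ell$ times. These steps therefore contribute at most
$$\frac1S\cdot\frac{3\ell^2}2\Pr[a\text{ is busy}].$$

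Finally, level $\ell$ requires $r_\ell\in[a,a+2\Lambda)$. By Lemma 4.3, this has probability at most $8\Lambda^{-5}$. Steps at level $\ell$ contribute at most $16\Lambda^{-4}\le1/\Lambda$. □

### 4.6 Summary

**Theorem 4.5.** *Fix $\gamma\in(0,1)$. Suppose that $x$ is drawn from a known prior and that answers are wrong independently with probability $1/4$. For every $\tau\ge1$ and every decision tree $\mathcal T$ of depth at most $\tau$, after $O(d^6\log^2(2d)\,\tau)$ questions of* TQ*, the most likely leaf under the posterior equals $\mathcal T(x)$ with probability at least $1-\gamma$. The hidden constant depends only on $\gamma$.*

*Proof.* Let $T=2\lceil4\tau/\gamma\rceil$.

*Accuracy.* For the analysis only, we mark nodes of $\mathcal T$. At the start of each odd round $s<T$, follow the more likely answers from the root to a leaf. Call this the *predicted path*. Mark its first unmarked internal node, if it has one. Let $U_s$ be the total uncertainty, at that moment, of the questions at previously marked nodes.

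Consider a node marked in round $s$. In each tier $j$, apply Lemma 4.4 to its question and to the first period that starts in round $s$ or later. This covers all rounds $t$ with
$$2L_j-1\le t-s\le2L_{j+1}.$$
Together, the tiers cover every $t\ge s+1$. Each period of tier $j$ is used for at most $L_j$ marks, and only periods completed by round $T$ are needed. Lemma 4.2 now gives
$$\sum_s\mathbb EU_s\le\frac{2\ell^2}S\,\mathbb EV+T\sum_j\frac8{\Lambda_j}\le\frac{\gamma T}8+\frac{16T}B\le\frac{\gamma T}4.$$

With conditional probability at least $1-U_s$, the type $x$ gives the more likely answer at every previously marked node. In that event, either the predicted path is the true path, or the newly marked node lies on the true path. The latter can happen at most $\tau$ times. Hence
$$\sum_s\Pr[\text{the predicted path in round }s\text{ is wrong}]\le\tau+\gamma T/4.$$
There are $T/2$ odd rounds. In one of them, the prediction is wrong with probability at most $3\gamma/4$.

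*Number of questions.* Consider a period in which a tier works. It has $SL$ steps. Each check starts with $p\le1/K$, and $\log(1/\eta)=O(\log\Lambda)$. By Lemma 4.1(c), it costs $O(1)$ questions in expectation.

For line 5, let $H$ be the binary entropy function. Asking a question of uncertainty $p$ reveals $H(1/4+p/2)-H(1/4)\ge p/3$ bits about its correct answer, by concavity. The answer pattern of the pool has entropy $O(d^2\log\Lambda)$, and no question increases this entropy in expectation. Thus line 5 costs $O(Kd^2\log\Lambda)$ expected questions in the whole period. This is $O(SL)$, because $K\log\Lambda=O(L)$ for $j\ge1$ and $K\log\Lambda=O(d)$ for $j=0$.

Every working period follows a busy period of the same length, and there are at most $2T$ probes. The first $T$ rounds therefore cost
$$O(S\,\mathbb EV+T)=O(\ell^2\Delta^2\tau)=O(d^6\log^2(2d)\,\tau)$$
questions in expectation. By Markov's inequality, they finish within $4/\gamma$ times this bound except with probability $\gamma/4$. Some predictor based on that many answers thus has error at most $\gamma$. The most likely leaf is at least as accurate. □

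## 5 GENERAL CASE

### 5.1 Unknown Error Rates

The posterior in Section 4 requires an exact error rate. We can manufacture one at constant expected cost.

We use the following result of Huber [13]. Let $C>1$ and $\epsilon\in(0,1)$ be known, and suppose that a coin has unknown heads probability $p$ with $Cp\le1-\epsilon$. Then a coin with heads probability exactly $Cp$ can be simulated with $O(C/\epsilon)$ expected tosses.

**Lemma 5.1.** *By asking $q$ to a $\rho$-noisy user $O(1)$ times in expectation, one can produce a bit that differs from $q(x)$ with probability exactly $1/4$. The constant depends only on $\rho$.*

*Proof.* Write answers as $\pm1$ and let $u$ be their mean. The correct answer is $\mathrm{sign}(u)$, and $|u|\ge u_0=1-2\rho$. Put $z=1-u_0^2/2$. Two answers differ with probability $(1-u^2)/2$. Since $(1-u^2)/z\le z<1$, Huber's result gives a coin with heads probability $(1-u^2)/z$.

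Let $a_k=\binom{2k}k4^{-k}$, so that $\sum_ka_ky^k=(1-y)^{-1/2}$ for $0\le y<1$. Draw $k\ge0$ with probability $\sqrt{1-z}\,a_kz^k$, and toss the coin $k$ times. If all tosses are heads, output a fresh answer to $q$. Otherwise, output a uniformly random sign. The expected cost is bounded in terms of $\rho$, and the output has mean
$$u\sqrt{1-z}\sum_ka_k(1-u^2)^k=\mathrm{sign}(u)\,u_0/\sqrt2.$$
Its error rate is thus known and below $1/2$. A majority of constantly many copies has a known error rate of at most $1/4$. A final random flip makes the rate exactly $1/4$. □

### 5.2 Removing the Prior

**Theorem 5.2.** *Fix $\rho<1/2$. Let $D$ have $n$ tuples and $d$ unordered attributes, let $g$ be a goal, and let $\delta\in(0,1/2)$. A randomized preprocessing algorithm runs in $n^{O(d)}\,\mathrm{poly}(\log(1/\delta))$ time without consulting the user. With probability at least $1-\delta$, it produces a strategy that asks at most*
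$$O\bigl(d^6\log^2(2d)\cdot\mathrm{OPT}(D,g)\cdot\log(1/\delta)\bigr)$$
*questions and returns $g(x)$ with probability at least $1-\delta$ for every $\rho$-noisy user. The hidden constant depends only on $\rho$.*

*Proof.* Assume first that the error rate is exactly $1/4$. Let $\mathcal A(\mu,\beta)$ run *TQ* with prior $\mu$ and $\gamma=1/200$, stop after $\beta$ questions, and output the most likely value of $g$.

*Every prior is easy.* Repeat an optimal error-free strategy constantly many times and take the most frequent output. Its error falls to $1/200$. For any prior $\mu$, fixing its coins gives a tree of depth $O(\mathrm{OPT})$ with error at most $1/200$ under $\mu$. By Theorem 4.5, there is a budget $\beta^*=O(d^6\log^2(2d)\,\mathrm{OPT})$ such that $\mathcal A(\mu,\beta)$ has average error at most $1/100$ under $\mu$, for all $\mu$ and all $\beta\ge\beta^*$.

*Finding a good mixture of priors.* Try the budgets $\beta=1,2,4,\dots$. Since $\mathrm{OPT}\le n^2$, it suffices to try $Z=O(\log(nd))$ of them. Put $R=\lceil50\ln(2MZ/\delta)\rceil$.

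For each budget, start with weight $1$ on every type and perform $R$ iterations. In iteration $k$, let $\mu^{(k)}$ be proportional to the weights. Simulate $\mathcal A(\mu^{(k)},\beta)$ once on each type, with fresh coins and noise, and double the weight of each type on which it fails. Accept the budget, and stop, if no type has more than $R/10$ failures.

If $\beta\ge\beta^*$, the expected final total weight is at most $M\cdot1.01^R$. The budget is then refused with probability at most
$$M\cdot1.01^R\cdot2^{-R/10}\le\delta/2.$$
For a fixed budget and type, compare the sum of the $R$ conditional failure probabilities with the observed number of failures. By the Azuma–Hoeffding inequality, the former exceeds the latter by more than $R/10$ with probability at most $\exp(-R/50)$. A union bound over types and budgets costs another $\delta/2$.

Hence, with probability at least $1-\delta$, we accept a budget $\beta\le2\beta^*$ for which $\mathcal A(\mu^{(k)},\beta)$, with $k$ uniform, fails with probability at most $1/5$ on *every* type. The simulations take time polynomial in $M$, $n$, $d$ and $\log(1/\delta)$.

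*Interacting with the user.* Run this mixture, supplying each answer through Lemma 5.1. A run uses $O(\beta)$ actual questions in expectation. Abort it at $20$ times this bound, which raises its failure probability to at most $1/4$. Perform $O(\log(1/\delta))$ independent runs and return the most frequent output. □

### 5.3 Extension to Other Question Families

Theorem 5.2 already covers the favorite tuple, the $k$ nearest tuples and the full ranking, each compared with its own optimum. Its proof also applies beyond distance comparisons.

**Corollary 5.3.** *Fix $\rho<1/2$. Consider a finite family of yes/no questions on a finite set, with VC dimension and dual VC dimension at most $d$. Suppose that a function is computed with error at most $1/3$ by a randomized decision tree of depth $\tau$ on error-free answers. Then it can be computed with error at most $1/3$ from $O(d^6\log^2(2d)\,\tau)$ $\rho$-noisy answers to questions of the same family.*

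*Proof.* Lemma 3.3(a) holds by Sauer's lemma for the dual family, and Lemma 3.3(b) holds by [12]. The bounds on the number of questions use no other property of the family. □

Some dependence on $d$ is necessary here too. With the $d$ coordinate questions on $\{0,1\}^d$, parity takes $d$ error-free answers but $\Omega(d\log d)$ noisy ones [9].

## 6 CONCLUSION

With a fixed number of unordered attributes, independent mistakes at rates bounded away from $1/2$ increase the number of questions needed on any dataset by at most a constant factor. A strategy within a constant factor of the error-free optimum can be constructed in polynomial time.

The result is theoretical. Our constants are large, and we have not implemented the algorithm. The best overhead in Theorem 4.5 lies between $\Omega(d)$ and $O(d^6\log^2(2d))$. Our model also excludes users who repeat the same mistake, and users whose answers approach coin flips on nearly tied tuples. Whether such users admit a constant-factor guarantee relative to the best strategy for their own error model remains open.
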